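\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Bi}{Bi}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Tracy--Widom method for the orthogonal--unitary and symplectic--unitary crossover of random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gap probabilities and J\'anossy densities of the transitive ensembles of Pandey and Mehta, which lead from the orthogonal or symplectic class to the unitary class, are generated by a Fredholm Pfaffian.
We factorize this Pfaffian for the Gaussian, chiral and circular ensembles of even size, at any crossover time $t>0$.
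One factor is the square root of a Fredholm determinant of the stationary unitary Dyson process at two times $2t$ apart.
The other is a component of the solution of an explicit linear system in the endpoints, whose coefficients are endpoint values of the two-time resolvent.
For both crossovers we then obtain closed systems of ordinary differential equations, with boundary conditions that fix the solution uniquely, for three large-$N$ limits:
the joint distribution of any number of largest eigenvalues at the soft edge,
the distribution of the $k$th smallest singular value at a hard edge of integer index,
and the probability that a single interval in the bulk contains $k$ levels.
\end{abstract}

\section{Introduction}

Eigenvalue distributions of the unitary ensembles are governed by Painlev\'e equations. This was found by Jimbo, Miwa, M\^ori and Sato in the bulk \cite{JMMS} and by Tracy and Widom at the edges \cite{TW94}. The orthogonal and symplectic ensembles were later reduced to the same transcendents \cite{TW96,Widom}.
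Between these classes lie the transitive ensembles of Pandey and Mehta \cite{PM}, in which a matrix of the orthogonal ($\beta=1$) or symplectic ($\beta=4$) class performs Dyson's unitary Brownian motion for a time $t$.
They are the standard model of weakly broken time-reversal invariance, and their chiral versions are used to extract low-energy constants from lattice Dirac spectra \cite{N12,YN}.
For $\beta=1$ their bulk gap statistics and edge statistics are universal among Wigner-type matrices \cite{EZ}.
Their soft-edge laws also describe half-space growth and last passage percolation near the boundary \cite{SI,BBCS}.

The correlation functions of these ensembles are known Pfaffians \cite{PM,PS,FNH,KT}.
For the distributions of individual eigenvalues and spacings one has a Fredholm Pfaffian, an expression in prolate spheroidal functions \cite{MP}, and numerical quadrature \cite{N12,YN}.
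We know of no closed ordinary differential equations (ODEs) for them when $0<t<\infty$; the Painlev\'e formulas of Baik and Rains \cite{BR} concern the boundary $t=0$.
Nishigaki \cite{N21} extended the Tracy--Widom method to J\'anossy densities of unitary ensembles, and judged an extension to the transitive ensembles to be less promising.

In this article we carry out such an extension. Its simplest outcome is the following. Let $u,v,U,V$ be the unique solution of
\begin{equation}\label{intro}
\begin{aligned}
(\partial_s+t)^2u&=(s+4uv)u-4tUv, &\qquad U'&=-u^2,\\
(\partial_s-t)^2v&=(s+4uv)v+4tVu, & V'&=-v^2,
\end{aligned}
\end{equation}
such that $u\sim\e^{-ts+t^3/3}\Ai(s)$, $v\sim \e^{ts-t^3/3}\Ai(s)$, $U\to0$ and $V\to-(8\pi t)^{-1/2}$ as $s\to\infty$. Let $y_1'=\frac12uy_2$ and $y_2'=vy_1$. Then the limiting distribution function of the largest eigenvalue is
\begin{equation}\label{introF}
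\exp\Bigl(-\int_s^\infty(x-s)u(x)v(x)\,dx\Bigr)\times
\begin{cases}
y_1(s)\ \text{ with }y(\infty)=(1,1)&\text{(GOE--GUE)},\\
y_2(s)\ \text{ with }y(\infty)=(0,1)&\text{(GSE--GUE)}.
\end{cases}
\end{equation}
Formally, the substitution $t=0$, $v=u/2$ turns the differential equations into Painlev\'e II and Eq.~\eqref{introF} into the formulas of Ref.~\cite{TW96}.

Two ingredients come from earlier work.
One is the observation of Refs.~\cite{TW96,Widom} that differentiation commutes with the cut-off to an interval up to an operator of finite rank.
The other is the commutator calculus of Tracy and Widom for extended kernels \cite{TW04}. In particular, Eq.~\eqref{intro} is a symmetric reduction of their system for the Airy process, and they also obtained partial differential equations for the sine and Bessel processes.
The new step is to link the two: the unitary counterpart of a transitive ensemble is a \emph{two-time} ensemble, and the ratio between them solves a linear system.

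Section~2 defines the ensembles and the two-time kernel.
Section~3 proves the factorization at finite $N$.
Section~4 derives the ODEs at the soft edge, at the hard edge and in the bulk.
Section~5 lists the limitations and some open questions.
Throughout, $N$ is even, also in limits, and $t>0$ is fixed.

\section{Transitive ensembles and J\'anossy density}

We treat the Gaussian (G), chiral or Laguerre (L), and circular (C) families together. Each comes with an operator $H=-\partial^2+W(x)$ on the real space $L^2(X)$, a skew operator $D$, and its inverse $\varepsilon$:
\[
\begin{array}{c|cccc}
 & X & W(x) & D & 2\varepsilon(x,y)\\ \hline
\text{(G)} & \mathbb R & \omega^2x^2-\mu & \partial & \sgn(x-y)\\
\text{(L)} & (0,\infty) & W_0(x)+\omega^2x^2-\mu & x\partial+\tfrac12 & \sgn(x-y)/\sqrt{xy}\\
\text{(C)} & (-N/2,N/2),\ \text{antiperiodic} & -\pi^2 & \partial & \sgn(x-y)
\end{array}
\]
Here $W_0(x)=(\nu^2-\frac14)/x^2$ with $\nu=0,1,2,\dots$, and the constant $\mu$ cancels from all probabilities.
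Let $\varphi_0,\varphi_1,\dots$ be the orthonormal eigenfunctions, in increasing order of energy. They are, respectively, the Hermite functions, positive multiples of $x^{\nu+1/2}\e^{-\omega x^2/2}L_n^\nu(\omega x^2)$, and sines and cosines.
Let $F$ be the span of $\varphi_0,\dots,\varphi_{N-1}$, let $P$ be the projection onto $F$, and put $T=\e^{-tH}$.

The joint density of the eigenvalues (singular values, eigenphases) at time $t$ is proportional to
\begin{equation}\label{jpd}
\det[\varphi_{j-1}(x_i)]_{i,j=1}^N\ \Pf[(TA_\beta T)(x_i,x_j)]_{i,j=1}^N,
\qquad A_1=\varepsilon,\quad A_4=-D .
\end{equation}
This is the standard form \cite{PM,PS,FNH,KT}, and we take it as the definition. (For (L) with $\beta=4$, the matrix model has even $\nu$.)
Let $g\not\equiv0$ be a real step function, periodic in case (C), with jumps $\gamma_b=g(a_b+)-g(a_b-)$ at $a_1<\dots<a_m$. We allow $\gamma_b=0$. De Bruijn's formula \cite{dB} gives
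\begin{equation}\label{Ebeta}
E_\beta[g]:=\mathbb E\prod_{i=1}^Ng(x_i)
=\frac{\Pf[\ip{Tg\varphi_i}{A_\beta Tg\varphi_j}]_{i,j=0}^{N-1}}{\Pf[\ip{T\varphi_i}{A_\beta T\varphi_j}]_{i,j=0}^{N-1}} .
\end{equation}
This function generates the J\'anossy densities. The density for particles at distinct points $x_1,\dots,x_k<y$, together with exactly $l$ further particles in a finite union of intervals $I$, is
\begin{equation}\label{Janossy}
J_{k,l}(x_1,\dots,x_k;I)=\frac{(-\partial_\xi)^l}{l!}\prod_{i=1}^k(-\partial_{x_i}\partial_{\gamma_i})\,
E_\beta\Bigl[1-\xi\chi_I+\sum_i\gamma_i\chi_{(x_i,y)}\Bigr]\Big|_{\xi=1,\ \gamma=0}.
\end{equation}
Thus a conditioned particle is treated here as a jump of infinitesimal height, and not through the gauge transformation of Ref.~\cite{N21}.

Let $\mathcal S$ be the space of functions whose coefficients in the basis $\varphi_n$ decay faster than any power. It is preserved by $D$, and $\ip{Dv}{\varepsilon v'}=-\ip{v}{v'}$ on it. The operator $T$ maps $L^2$, and also compactly supported distributions, into $\mathcal S$.

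In cases (G) and (L) one has $D\varphi_n=d_{n+1}\varphi_{n+1}-d_n\varphi_{n-1}$. In all cases $DT=\cosh\tau\cdot TL$ with a \emph{differential} operator $L$:
\begin{equation}\label{L}
\begin{array}{llll}
\text{(G)}& \tau=2\omega t, & L=\partial-\omega x\tanh\tau, & d_n=-\sqrt{\omega n/2},\\[2pt]
\text{(L)}& \tau=4\omega t, & L=x\partial+\frac12+p(-\partial^2+W_0-\omega^2x^2), & d_n=\sqrt{n(n+\nu)},\\[2pt]
\text{(C)}& \tau=0,& L=\partial, &
\end{array}
\end{equation}
where $p=\tanh\tau/(2\omega)$. This follows from $[H,[H,D]]=(\tau/t)^2D$.
From now on we divide $D$ and multiply $\varepsilon$ by $\cosh\tau$. This leaves Eq.~\eqref{Ebeta} unchanged, and it gives
\begin{equation}\label{DT}
DT=TL,\qquad L\varphi=PL\varphi+\ip{\tilde\psi}{\varphi}\psi\quad(\varphi\in F).
\end{equation}
Here $\psi=\sgn(d_N)\kappa\varphi_N$ and $\tilde\psi=\kappa\varphi_{N-1}$, with $\kappa=(\e^\tau|d_N|/\cosh\tau)^{1/2}$. In case (C), $\psi=\tilde\psi=0$.

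Put $\Delta_{a,1}=\delta_a$ and, in case (L) only, $\Delta_{a,2}=\partial_a\delta_a$. Direct differentiation gives
\begin{equation}\label{Green}
\begin{aligned}
L(\chi_{x>a}\varphi)&=\chi_{x>a}L\varphi+\sum_i\ell_{a,i}(\varphi)\Delta_{a,i}, &\quad
\varphi(a)&=\sum_i\alpha_i\ell_{a,i}(\varphi),\\
\partial_a\Delta_{a,i}&=\sum_j\mathcal A_{ji}\Delta_{a,j}-\alpha_iL\delta_a, &
\partial_a\ell_{a,j}(\varphi)&=\delta_{j1}(L\varphi)(a)-\sum_i\mathcal A_{ji}\ell_{a,i}(\varphi).
\end{aligned}
\end{equation}
In cases (G) and (C) the data are $\ell_{a,1}(\varphi)=\varphi(a)$, $\alpha_1=1$, and $\mathcal A=-\omega a\tanh\tau$ or $0$. In case (L) they are
\[
\ell_{a,1}(\varphi)=a\varphi(a)-p\varphi'(a),\quad \ell_{a,2}(\varphi)=p\varphi(a),\quad \alpha=(0,1/p),\quad
\mathcal A=\begin{pmatrix}0&W_0(a)-\omega^2a^2-\frac1{2p}\\ 1&-a/p\end{pmatrix}.
\]
We let an index $J$ run over the pairs $(b,i)$ and one more value $\star$, and we set
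\[
(\Delta_J,\ell_J,\gamma_J)=(\Delta_{a_b,i},\,\ell_{a_b,i},\,\gamma_b)\ \text{ for }J=(b,i),\qquad
(\Delta_\star,\ell_\star,\gamma_\star)=(g\psi,\,\ip{\tilde\psi}{\cdot\,},\,1).
\]

Next we introduce the unitary counterpart of $E_\beta$. With $f=1-g$, let
\[
K=\begin{pmatrix}P&T^{-2}P\\-T^2(1-P)&P\end{pmatrix},\qquad E_2[g]=\Det(1-Kf),\qquad R=(1-Kf)^{-1}K .
\]
The kernel $K$ is the extended kernel of the stationary unitary Dyson process, and $E_2[g]$ is the average of $\prod_ig(x_i(0))\,g(x_i(2t))$ in that process \cite{EM,TW04}.
For $J=(b,i)$, let $R(x,J)$ be the $2\times2$ matrix obtained by applying, in the variable $y$, the distribution $\Delta_J$ to the first column of $R(x,y)$ and the functional $\ell_J$ to the second. Also put
\begin{equation}\label{Rstar}
R(\cdot,\star)=(1-Kf)^{-1}\begin{pmatrix}-\psi&T^{-2}\tilde\psi\\-T^2\psi&\tilde\psi\end{pmatrix}.
\end{equation}

These quantities have a geometric meaning. The space $F_g=TgF\subset\mathcal S$ has dimension $N$. Let $\Pi$ be the orthogonal projection onto it. Define $r_x,r_J\in F_g$ and $e_x,e_J\perp F_g$ by
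\[
\ip{r_x}{Tg\varphi}=\varphi(x),\quad \ip{r_J}{Tg\varphi}=\ell_J(\varphi)\quad(\varphi\in F),\qquad
e_x=(1-\Pi)T\delta_x,\quad e_J=(1-\Pi)T\Delta_J .
\]

\begin{lemma}\label{gram}
One has $E_2[g]=\det[\ip{Tg\varphi_i}{Tg\varphi_j}]/\det[\ip{T\varphi_i}{T\varphi_j}]$ and
\[
R(x,J)=\begin{pmatrix}\ip{r_x}{T\Delta_J}-\delta_{J\star}\psi(x)&\ip{r_x}{r_J}\\ -\ip{e_x}{e_J}&\ip{T\delta_x}{r_J}\end{pmatrix}.
\]
Moreover $R(y,x)^{\mathsf T}=\sigma_1R(x,y)\sigma_1$ and $E_2[g]\ge\Det(1-Pf)^2$.
\end{lemma}

\begin{proof}
Put $\mathsf U_g=\binom{1}{T^2g}$, $\mathsf U_g'=P\,(gT^2,\ 1)$, $G_g=PgT^2g|_F$ and $\mathsf N=\bigl(\begin{smallmatrix}0&0\\T^2&0\end{smallmatrix}\bigr)$. Then $K=\mathsf U_1G_1^{-1}\mathsf U_1'-\mathsf N$, and
\[
\mathsf Nf\mathsf N=0,\quad (1-\mathsf Nf)\mathsf U_1=\mathsf U_g,\quad \mathsf U_1'(1-f\mathsf N)=\mathsf U_g',\quad \mathsf U_1'f\mathsf U_g=P(T^2-gT^2g).
\]
Hence $1-Kf=(1+\mathsf Nf)(1-\mathsf U_gG_1^{-1}\mathsf U_1'f)$. Its determinant is $\det G_g/\det G_1$, and inverting it gives
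\[
R=\mathsf U_gG_g^{-1}\mathsf U_g'-\mathsf N,\qquad
(1-Kf)^{-1}\mathsf U_1\varphi=\mathsf U_g\bigl(\varphi+G_g^{-1}P(T^2-gT^2g)\varphi\bigr)\quad(\varphi\in\mathcal S).
\]
Now insert $r_x=TgG_g^{-1}P\delta_x$, $r_\star=TgG_g^{-1}\tilde\psi$ and $\Pi=TgG_g^{-1}PgT$, and take $\varphi=-\psi$ and $\varphi=T^{-2}\tilde\psi$. This gives the matrix formula and the symmetry. The inequality is the Cauchy--Schwarz inequality for $\bigwedge_jTg\varphi_j$ and $\bigwedge_jT\varphi_j$.
\end{proof}

\section{Reduction to the two-time kernel}

\subsection{A linear system in the endpoints}

Let $\Pf_\beta$ be the linear form on the even exterior powers of $\mathcal S$ that sends $v_1\wedge\dots\wedge v_{2k}$ to $\Pf[\ip{v_i}{A_\beta v_j}]$, divided by its value on $\varphi_0\wedge\dots\wedge\varphi_{N-1}$.
Let $\iota_v$ denote contraction with $\ip{v}{\cdot\,}$, and let $\hat w$ be the unit vector along $Tg\varphi_0\wedge\dots\wedge Tg\varphi_{N-1}$.
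Take Grassmann variables $\theta_J$ with left derivatives $\partial_J$. On even polynomials in the $\theta_J$, define linear forms by
\begin{equation}\label{z}
z_1(\theta_{J_1}\cdots\theta_{J_k})=\Pf_1(e_{J_1}\wedge\dots\wedge e_{J_k}\wedge\hat w),\qquad
z_4(\theta_{J_1}\cdots\theta_{J_k})=\Pf_4(\iota_{r_{J_1}}\cdots\iota_{r_{J_k}}\hat w).
\end{equation}
Finally, introduce the operators
\[
\begin{array}{llll}
\beta=1:& c_J=\gamma_J\theta_J,&\bar c_J=\partial_J,&\hat{\mathcal A}_b=\sum_{i,j}\mathcal A_{ji}(a_b)\,\theta_{b,j}\partial_{b,i},\\[3pt]
\beta=4:& c_J=\partial_J,&\bar c_J=\gamma_J\theta_J,&\hat{\mathcal A}_b=-\sum_{i,j}\mathcal A_{ji}(a_b)\,\theta_{b,i}\partial_{b,j}.
\end{array}
\]

\begin{theorem}\label{main}
Let $N$ be even, $t>0$ and $\beta\in\{1,4\}$. For each of the families {\rm(G), (L), (C)} and each step function $g$ as in Section~2,
\begin{equation}\label{factor}
E_\beta[g]=\sqrt{E_2[g]}\ z_\beta(1),\qquad \frac{\partial z_\beta}{\partial a_b}=z_\beta\circ M_b,
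\end{equation}
where
\begin{equation}\label{M}
M_b=\sum_J\Bigl(c_{b,1},\ \sum_i\alpha_i\bar c_{b,i}\Bigr)R(a_b,J)\binom{\bar c_J}{c_J}-\gamma_bR_{11}(a_b,a_b)+\hat{\mathcal A}_b .
\end{equation}
\end{theorem}

\begin{proof}
The first identity follows from Eq.~\eqref{Ebeta} and Lemma~\ref{gram}.

For the second we need two algebraic facts. Expanding a Pfaffian along its first row gives, for $v\in\mathcal S$ and any odd multivector $\Omega$,
\begin{equation}\label{reflect}
\Pf_1(Dv\wedge\Omega)=-\Pf_1(\iota_v\Omega),\qquad \Pf_4(v\wedge\Omega)=\Pf_4(\iota_{Dv}\Omega).
\end{equation}
Also, Eqs.~\eqref{DT} and \eqref{Green} give, for $w=Tg\varphi\in F_g$,
\begin{equation}\label{Dw}
Dw=TgPL\varphi+\sum_J\gamma_J\ip{r_J}{w}\,T\Delta_J .
\end{equation}
Write $a=a_b$ and $\gamma=\gamma_b$. Equation~\eqref{Dw} and the skew symmetry of $D$ imply
\begin{equation}\label{Dre}
(1-\Pi)Dr_a=\sum_J\gamma_JR_{12}(a,J)\,e_J,\qquad \Pi De_a=\sum_J\gamma_JR_{21}(a,J)\,r_J .
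\end{equation}

Now let a prime denote $\partial/\partial a$. From $(Tg\varphi)'=-\gamma\varphi(a)T\delta_a$ we get
\begin{equation}\label{wprime}
\hat w'=-\gamma\,e_a\wedge\iota_{r_a}\hat w,\qquad \Pi'=-\gamma\,(e_a\otimes r_a+r_a\otimes e_a).
\end{equation}

\emph{Case $\beta=1$.} Only $e_J'$ modulo $F_g$ matters. For $J$ not attached to $a_b$, including $J=\star$, it equals $\gamma R_{11}(a,J)e_a$. For $J=(b,i)$ there is the additional term $T\partial_a\Delta_{a,i}$. Since $TL\delta_a=De_a+D\Pi T\delta_a$, Eqs.~\eqref{Green} and \eqref{Dw} show that this term equals, modulo $F_g$,
\[
\sum_j\mathcal A_{ji}e_{b,j}-\alpha_iDe_a-\alpha_i\sum_J\gamma_JR_{22}(a,J)\,e_J .
\]
Put $\partial_\alpha=\sum_i\alpha_i\partial_{b,i}$. By the Leibniz rule, $z_1'$ is $z_1$ composed with the sum of $\hat{\mathcal A}_b$ and the following four operators.
\begin{enumerate}
\item The terms $\gamma R_{11}(a,J)e_a$ give $\gamma\sum_JR_{11}(a,J)\theta_{b,1}\partial_J$.
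\item The variation of $\hat w$ acts on the whole wedge product as $\gamma\iota_{r_a}(e_a\wedge\,\cdot\,)$, because $r_a\perp e_J$. By Eq.~\eqref{reflect}, $\iota_{r_a}$ may be replaced by $-Dr_a\wedge$. By Eq.~\eqref{Dre} the result is $\gamma\sum_J\gamma_JR_{12}(a,J)\theta_{b,1}\theta_J$.
\item By Eq.~\eqref{reflect}, $-De_a\wedge$ may be replaced by $\iota_{e_a}$, which annihilates $\hat w$. This gives $\sum_J\ip{e_a}{e_J}\partial_J\partial_\alpha=\sum_JR_{21}(a,J)\partial_\alpha\partial_J$.
\item The last term gives $-\sum_J\gamma_JR_{22}(a,J)\theta_J\partial_\alpha=\sum_J\gamma_JR_{22}(a,J)\partial_\alpha\theta_J-\gamma R_{22}(a,a)$, because $\sum_i\alpha_ir_{b,i}=r_a$.
\end{enumerate}
As $R_{22}(a,a)=R_{11}(a,a)$, the sum is $M_b$.

\emph{Case $\beta=4$.} Only $\Pi r_J'$ matters. Differentiating $\ip{r_J}{Tg\varphi}=\ell_J(\varphi)$ gives $\Pi r_J'=\gamma R_{22}(a,J)r_a$, plus the vector representing $\partial_a\ell_{a,j}$ when $J=(b,j)$. Pairing Eq.~\eqref{Dw} with $r_a$ shows that
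$(L\varphi)(a)=-\ip{Dr_a}{w}-\sum_J\gamma_JR_{11}(a,J)\ip{r_J}{w}$. By Eq.~\eqref{Green}, the additional vector is therefore
\[
-\sum_i\mathcal A_{ji}r_{b,i}-\delta_{j1}\Pi Dr_a-\delta_{j1}\sum_J\gamma_JR_{11}(a,J)\,r_J .
\]
Put $\theta_\alpha=\sum_i\alpha_i\theta_{b,i}$. Besides $\hat{\mathcal A}_b$ there are again four contributions.
\begin{enumerate}
\item The terms $\gamma R_{22}(a,J)r_a$ give $\gamma\sum_JR_{22}(a,J)\theta_\alpha\partial_J$.
\item The variation of $\hat w$ acts as $-\gamma e_a\wedge\iota_{r_a}$, which Eq.~\eqref{reflect} turns into $-\gamma\iota_{De_a}\iota_{r_a}$. By Eq.~\eqref{Dre} this gives $\gamma\sum_J\gamma_JR_{21}(a,J)\theta_\alpha\theta_J$.
\item By Eq.~\eqref{reflect}, $-\iota_{Dr_a}$ may be replaced by $-r_a\wedge$, which annihilates $\hat w$. This gives $\sum_JR_{12}(a,J)\partial_{b,1}\partial_J$.
\item The last term gives $\sum_J\gamma_JR_{11}(a,J)\partial_{b,1}\theta_J-\gamma R_{11}(a,a)$.
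\end{enumerate}
The sum is again $M_b$.
\end{proof}

\subsection{Tracy--Widom identities for the coefficients}

It remains to find equations for the coefficients of $M_b$. We use the following resolvent identities, as in Refs.~\cite{TW94,TW04}. Let $Q=(1-Kf)^{-1}\phi=(1+Rf)\phi$ for a fixed two-component function $\phi$. Then
\begin{equation}\label{var}
\begin{gathered}
\partial_{a_b}R(x,y)=\gamma_bR(x,a_b)R(a_b,y),\qquad \partial_{a_b}Q(x)=\gamma_bR(x,a_b)Q(a_b),\\
\partial_{a_b}\log\sqrt{E_2}=-\gamma_bR_{11}(a_b,a_b).
\end{gathered}
\end{equation}
For a differential operator $O$,
\begin{equation}\label{comm}
\begin{aligned}
[O,R]&=(1+Rf)[O,K](1+fR)+R[O,f]R,\\
OQ&=(1+Rf)\bigl(O\phi+[O,K]fQ\bigr)+R[O,f]Q .
\end{aligned}
\end{equation}
The last terms are local, since $[\partial,f]=-\sum_b\gamma_b\delta_{a_b}$. In particular, for a constant matrix $S$,
\begin{equation}\label{second}
R[-S\partial^2,f]Q=\sum_b\gamma_b\bigl(R(\cdot,a_b)SQ_x(a_b)-R_y(\cdot,a_b)SQ(a_b)\bigr).
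\end{equation}
Below we write $\sigma=\mathrm{diag}(1,-1)$, and for a column $q=(q_1,q_2)^{\mathsf T}$ we write $\tilde q$ for the row $(q_2,q_1)$.

In each of the following limits we assume $0\le g\le1$. The inequality in Lemma~\ref{gram} then bounds the limit of $E_2$ below by the square of a gap probability of the Airy, Bessel or sine kernel. These are positive, so the limiting operator $1-Kf$ is invertible.

\section{Applications to the scaling limits}

\subsection{Largest eigenvalues at the soft edge}

In case (G) take $\omega=(8N+4)^{-1/3}$ and $\mu=1/(4\omega^2)$, and measure $x$ from the edge $x_0=1/(2\omega^2)$. Then
\[
W(x)=x+\omega^2x^2,\qquad H\varphi_N=0,\qquad L=\partial-t_NW',\qquad t_N=\frac{\tanh 2\omega t}{2\omega}\to t .
\]
We shift all the jumps together: $a_b-s$ is fixed, and a prime denotes $d/ds$.

\begin{theorem}\label{soft}
Let $0\le g\le1$, with $g=1$ to the left of $a_1$. As $N\to\infty$,
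\[
E_\beta[g]\to E_\beta^{\rm soft}[g]=y(1)\exp\Bigl(-\int_s^\infty(x-s)\varrho(x)\,dx\Bigr),\qquad \varrho=-\sum_b\gamma_bu_bv_b .
\]
Here $u_b,v_b,U_{bc},V_{bc}$ $(1\le b,c\le m)$ form the unique solution of
\begin{equation}\label{softODE}
\begin{aligned}
(\partial_s+t)^2u_b&=(a_b+4\varrho)u_b+4t\sum_c\gamma_cU_{bc}v_c,&\qquad U_{bc}'&=-u_bu_c,\\
(\partial_s-t)^2v_b&=(a_b+4\varrho)v_b-4t\sum_c\gamma_cV_{bc}u_c,& V_{bc}'&=-v_bv_c,
\end{aligned}
\end{equation}
such that, as $s\to\infty$,
\[
u_b\sim\e^{-ta_b+t^3/3}\Ai(a_b),\quad v_b\sim\e^{ta_b-t^3/3}\Ai(a_b),\quad U_{bc}\to0,\quad
V_{bc}\to-\frac{\e^{-(a_b-a_c)^2/8t}}{\sqrt{8\pi t}} .
\]
The linear form $y$ on polynomials in $\theta_1,\dots,\theta_m$ is the unique solution of
\begin{equation}\label{softlin}
y'=y\circ\sum_b\bigl(v_b\partial_b-\tfrac12\gamma_bu_b\theta_b\bigr)\quad(\beta=1),\qquad
y'=y\circ\sum_b\bigl(u_b\partial_b-\tfrac12\gamma_bv_b\theta_b\bigr)\quad(\beta=4)
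\end{equation}
with the following limits as $s\to\infty$. In both cases $y(1)\to1$. For $k\ge1$, $y(\theta_{b_1}\cdots\theta_{b_k})$ tends to $0$ if $\beta=4$, and to $\Pf[\erf((a_{b_j}-a_{b_i})/\sqrt{8t})]_{i,j=1}^k$ if $\beta=1$. For odd $k$ this matrix is bordered by a last column of $1$'s and a last row of $-1$'s.
\end{theorem}

\begin{proof}
\emph{Step 1: convergence of the coefficients.}
The functions $-\sqrt2\psi$ and $\sqrt2\tilde\psi$ are bounded uniformly in $x$ and $N$, and they converge locally uniformly to $\Ai$ \cite[Ch.~VIII]{Szego}.
For $x>0$ both satisfy $-\varphi'/\varphi\ge\sqrt W$. Indeed, they solve $\varphi''=(W+c)\varphi$ with $c\ge0$, so $\varphi'^2-(W+c)\varphi^2$ decreases to zero.
Put $\vartheta=t_NW-t^3/3$. Since $\vartheta'\le t(1+2\omega\sqrt W)$ for $x>0$, it follows that for large $N$
\begin{equation}\label{decay}
\e^{|\vartheta(x)|}\bigl(|\psi(x)|+|\tilde\psi(x)|\bigr)\le C\e^{-x}\qquad\text{on any fixed half-line }[s_0,\infty).
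\end{equation}

Write $K=K^0-\mathsf N$ as in Lemma~\ref{gram}, and let a hat denote the conjugation $\hat K=\e^{-\vartheta\sigma}K\e^{\vartheta\sigma}$.
By Mehler's formula, the nonzero entry $\e^\vartheta T^2\e^\vartheta$ of $\hat{\mathsf N}$ is a Gaussian in $x-y$. It tends to $(8\pi t)^{-1/2}\e^{-(x-y)^2/8t}$.
By Eq.~\eqref{DT}, $(\partial_x+\partial_y)\hat K^0$ is the conjugate of $\binom{T^{-1}}{T}[D,P]\,(T,\ T^{-1})$, which has rank two and is built from $\psi$ and $\tilde\psi$.
We integrate this along the diagonal from infinity and use Eq.~\eqref{decay}. This gives $|\hat K^0(x,y)|\le C\e^{-x-y}$ and
\[
K^0_{ij}(x,y)\to\int_0^\infty\e^{2(i-j)t\lambda}\Ai(x+\lambda)\Ai(y+\lambda)\,d\lambda .
\]
The same argument gives Eq.~\eqref{decay} with $\e^{-2x}$ on the right. Hence $\hat Kf$ converges in operator norm on the continuous functions on $[s_0,\infty)$ normed by $\sup\e^x|\cdot|$.
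The Fredholm series of $E_2=\Det(1-(1-\hat{\mathsf N}f)\hat K^0f)$ converges by Hadamard's bound.
The inverses $(1-\hat Kf)^{-1}$ are uniformly bounded for $a_1\ge s_0$. For bounded $s$ this follows from Section~3.2, and for large $s$ they are close to $1-\hat{\mathsf N}f$.

In the limit, let $Q=(1-Kf)^{-1}\binom{\Ai}{\Ai}$ and define
\[
q_b=Q(a_b),\qquad \binom{u_b}{v_b}=\e^{-\vartheta(a_b)\sigma}q_b,\qquad U_{bc}=\hat R_{12}(a_b,a_c),\qquad V_{bc}=\hat R_{21}(a_b,a_c).
\]
By Eq.~\eqref{Rstar}, both columns of $\e^{-\vartheta(a_b)\sigma}R(a_b,\star)$ are bounded by $C\e^{-s}$ and tend to $\binom{u_b}{v_b}/\sqrt2$.

\emph{Step 2: the linear system.}
The kernel $R\sigma_1$ is symmetric. Therefore the terms of $\sum_bM_b$ with $J\ne\star$ reduce to anticommutators, and these cancel $\sum_b\gamma_bR_{11}(a_b,a_b)$.
Define $\tilde z$ from $z_\beta$ by attaching the factor $\e^{\vartheta(a_b)}$ (for $\beta=1$) or $\e^{-\vartheta(a_b)}$ (for $\beta=4$) to each $\theta_b$. This removes the terms $\hat{\mathcal A}_b$. We obtain $\tilde z'=\tilde z\circ\tilde M$, with $\|\tilde M\|\le C\e^{-s}$ and
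\[
\tilde M\to\frac1{\sqrt2}\sum_b(u_bc_b+v_b\bar c_b)(\theta_\star+\partial_\star).
\]
For a monomial $\Theta$ of degree $k$ in $\theta_1,\dots,\theta_m$, put
\[
y(\Theta)=(-2)^j\,\tilde z(\Theta)\quad(k=2j),\qquad y(\Theta)=-\sqrt2\,(-2)^j\,\tilde z(\Theta\theta_\star)\quad(k=2j+1).
\]
The limiting equation is then Eq.~\eqref{softlin}. By Gronwall's inequality, it remains to show that the values at $s=\infty$ converge as $N\to\infty$.

\emph{Step 3: the values at $s=\infty$.}
For fixed $N$ and $s\to\infty$ we have $\hat w\to\varphi_0\wedge\dots\wedge\varphi_{N-1}$ and $r_{a_b}\to0$. This settles $\beta=4$.

For $\beta=1$ we may replace $e_J$ by $T\Delta_J$ in Eq.~\eqref{z}. By the Schur complement formula, $\tilde z(\theta_{J_1}\cdots\theta_{J_k})/\tilde z(1)$ is the Pfaffian of the numbers $\tilde z(\theta_{J_i}\theta_{J_j})/\tilde z(1)$. So it suffices to treat $k=2$.

By Mehler's formula, $h_b=\e^{\vartheta(a_b)}T\delta_{a_b}$ is a Gaussian of variance $2t_N$, centered at $(a_b+x_0)/\cosh\tau-x_0$. Its mass is independent of $a_b$ and tends to $1$ as $N\to\infty$.
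As $s\to\infty$, the pairing $\ip{h_b}{\varepsilon Tg\varphi_n}$ therefore tends to a multiple of $\int T\varphi_n$. The multiple depends neither on $b$ nor on the $\gamma_c$.
Consequently the Schur correction to $\tilde z(\theta_b\theta_c)$ tends to a skew form evaluated on two equal vectors, which is zero. Thus
\[
\tilde z(\theta_b\theta_c)\big|_{s=\infty}=\ip{h_b}{\varepsilon h_c}\to\tfrac12\erf\bigl((a_b-a_c)/\sqrt{8t}\bigr).
\]
For the same reason, $\tilde z(\theta_b\theta_\star)|_{s=\infty}$ may be computed with $g\equiv1$. In that case Theorem~\ref{main} says that its derivative is $\e^{\vartheta}\psi$. It vanishes at the center $a_b=-x_0$, because there $T\delta_{a_b}$ and $\psi$ are both even, whereas $\varepsilon$ pairs even functions only with odd ones. Since $W\le x/2$ on $[-x_0,0]$, dominated convergence gives
\[
\tilde z(\theta_b\theta_\star)\big|_{s=\infty}=\int_{-x_0}^\infty\e^{\vartheta}\psi\,dx\to-\frac{1}{\sqrt2}\int_{\mathbb R}\e^{tx-t^3/3}\Ai(x)\,dx=-\frac1{\sqrt2}.
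\]
These are the stated limits of $y$.

\emph{Step 4: the nonlinear system.}
The limiting kernel commutes with $-\partial^2+x$, and $[\partial-t\sigma,K]=-\binom{\Ai}{\Ai}\otimes(\Ai,\ \Ai)$.
Let $\mathsf r=[R(a_b,a_c)]$, $q=(q_b)$, $\Gamma=\mathrm{diag}(\gamma_b)$ and $a=\mathrm{diag}(a_b)$. Equations \eqref{var}--\eqref{second}, evaluated at the jumps, give
\[
\mathsf r'=R_x+R_y+\mathsf r\Gamma\mathsf r=t[\sigma,\mathsf r]-q\tilde q,\qquad
q'=Q_x+\mathsf r\Gamma q,\qquad Q_{xx}=aq-\mathsf r\Gamma Q_x+R_y\Gamma q .
\]
Hence $q''=Q_{xx}+R_x\Gamma q+(\mathsf r\Gamma q)'=aq+2\mathsf r'\Gamma q$; compare Eqs.~(4.15)--(4.17) of Ref.~\cite{TW04}. In components this is Eq.~\eqref{softODE}. We also get $(\log\sqrt{E_2})''=-\varrho$, and $\log E_2$ and its derivative vanish at infinity.

For large $s$ the operator $\hat K^0f$ is superexponentially small, and $\Ai(a_c)/\Ai(a_b)=O(\e^{C\sqrt s})$. The Neumann series in $\hat K^0f$ then gives $q_b=\Ai(a_b)\bigl(\binom11+O(\e^{-ts})\bigr)$ and the stated limits of $U$ and $V$.

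Conversely, take any solution with these asymptotics, and express $U$ and $V$ as integrals from infinity. Then $q_b''-a_bq_b=O(\e^{-ts})\Ai(a_b)$, and this term is Lipschitz with constant $O(\e^{-ts})$ in the norm $\max_c\sup_{[s,\infty)}|q_c|/\Ai(a_c)$. Moreover
\[
|\Ai(a)\Bi(x)-\Bi(a)\Ai(x)|\,\Ai(x)\le C\Ai(a)\qquad(x\ge a\ge0).
\]
Variation of constants therefore yields a contraction on a half-line, which proves uniqueness.
\end{proof}

The case $m=1$, $\gamma_1=-1$ is Eq.~\eqref{introF}.
In general $E^{\rm soft}_\beta[g]$ generates the limiting joint law of the numbers of eigenvalues in the intervals $(a_b,a_{b+1})$ and $(a_m,\infty)$. As in Eq.~\eqref{Janossy}, the joint density of the $k$ largest eigenvalues $x_1>\dots>x_k$ is
\[
P_{1\cdots k}(x_1,\dots,x_k)=\partial_{x_k}\prod_{i<k}(-\partial_{x_i}\partial_{\gamma_i})\,
E^{\rm soft}_\beta\Bigl[\chi_{(-\infty,x_k)}+\sum_{i<k}\gamma_i\chi_{(x_i,\infty)}\Bigr]\Big|_{\gamma=0+}.
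\]

\subsection{Smallest singular values at the hard edge}

In case (L) take $\omega=1/(4N)$ and $\mu=1$. Then $\tau=t/N$ and $p\to2t$. Put $j(x)=\sqrt xJ_\nu(x)$ and $j_0=1/(2^\nu\nu!)$.

\begin{theorem}\label{hard}
Let $\nu\in\{0,1,2,\dots\}$, $0\le\xi\le1$ and $p=2t$. As $N\to\infty$,
\[
E_\beta[1-\xi\chi_{(0,s)}]\to E^{\rm hard}_\beta(s;\xi)=Y(s)\exp\Bigl(-\xi\int_0^sh(x)\,dx\Bigr).
\]
With $w=W_0(s)+2\xi h'$, the functions $q_1,q_2,h,U,V$ satisfy
\begin{equation}\label{hardODE}
\begin{gathered}
q_1''=(w-1)q_1+2\xi U'q_2,\qquad q_2''=(w-1)q_2+2\xi V'q_1,\\
(sh)'=q_1q_2+p\xi(U'V-UV'),\\
p\,(U'''-4wU'-2w'U+8\xi^2UVU')=2(sU)''-2(q_1^2)',\\
-p\,(V'''-4wV'-2w'V+8\xi^2UVV')=2(sV)''-2(q_2^2)'.
\end{gathered}
\end{equation}
They form the unique solution for which $s^{-\nu-1/2}q_i$ and $s^{-2\nu-1}(h,U,V)$ are analytic at $s=0$, with respective values $j_0$ and
\[
j_0^2\Bigl(\frac1{2\nu+2},\ \int_0^1k^{2\nu+1}\e^{2t(k^2-1)}dk,\ -\int_1^\infty k^{2\nu+1}\e^{-2t(k^2-1)}dk\Bigr).
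\]
For $\beta=1$, $Y$ is given by the unique solution of
\begin{equation}\label{hardlin}
\begin{gathered}
Y'=\xi q_1\zeta+\xi^2U\eta,\qquad \eta'=-\frac sp\,\eta+VY-q_2\zeta,\\
p\zeta''+s\zeta'+\tfrac12\zeta=p\,(w-\xi^2UV)\zeta+\tfrac12(q_2Y+\xi q_1\eta)
\end{gathered}
\end{equation}
with $Y\to1$, $\eta\to0$ and $s^{-\nu-1/2}\zeta\to\zeta_0$ as $s\to0$. For $\beta=4$ one makes the replacements $p\to-p$, $q_1\leftrightarrow q_2$, $U\leftrightarrow V$ in Eq.~\eqref{hardlin}. The constants are
\[
\zeta_0=-\frac{j_0}2\int_1^\infty k^\nu\e^{-t(k^2-1)}dk\quad(\beta=1),\qquad
\zeta_0=\frac{j_0}2\int_0^1k^\nu\e^{t(k^2-1)}dk\quad(\beta=4).
\]
\end{theorem}

\begin{proof}
\emph{Step 1: convergence of the coefficients.}
By the Mehler--Heine formula \cite[Ch.~VIII]{Szego}, $\sqrt{2N}\varphi_n(x)\to\sqrt xJ_\nu(kx)$ when $n/N\to k^2$. The power series gives $|L_n^\nu(z)|\le\binom{n+\nu}{n}\e^{2\sqrt{n|z|}}$. Hence the entries of $(xy)^{-\nu-1/2}K(x,y)$ are Riemann sums that converge locally uniformly on $\mathbb C^2$. The limit is the extended Bessel kernel
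\[
K(x,y)=\int_0^\infty j(kx)j(ky)\begin{pmatrix}\chi_{k<1}&\e^{2t(k^2-1)}\chi_{k<1}\\-\e^{-2t(k^2-1)}\chi_{k>1}&\chi_{k<1}\end{pmatrix}dk .
\]
Likewise $\psi,\tilde\psi\to j/\sqrt2$. So $E_2$ converges, and so do $(xy)^{-\nu-1/2}R(x,y)$ and $x^{-\nu-1/2}R(x,\star)$ with their derivatives, uniformly for bounded $x,y,s$. Define
\[
R(s,s)=\begin{pmatrix}h&U\\V&h\end{pmatrix},\qquad q=\Bigl((1-Kf)^{-1}\binom jj\Bigr)(s).
\]
The two columns of $\sqrt2R(s,\star)$ tend to $-q$ and $q$.

\emph{Step 2: the linear system.}
There is one jump, $\gamma=\xi$, and we label its two indices $1,2$. By Eq.~\eqref{var} and the symmetry of $R$, at $(s,s)$ we have $\partial_yR_{11}+\partial_yR_{22}=h'-\xi(h^2+UV)$. With the limiting coefficients, Eq.~\eqref{M} therefore reads
\begin{align*}
M={}&h(c_1\bar c_1-c_2\bar c_2)+\Bigl(h'-\xi(h^2+UV)-\frac{sh}p\Bigr)c_1\bar c_2+pUc_1c_2+\frac Vp\bar c_2\bar c_1\\
&+\frac1{\sqrt2}\Bigl(q_1c_1+\frac{q_2}p\bar c_2\Bigr)(c_\star-\bar c_\star)+\hat{\mathcal A}.
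\end{align*}
Put $Y=z_\beta(1)$ and $\lambda=W_0-\frac1{2p}+\xi h'-\xi^2(h^2+UV)-\xi sh/p$.

For $\beta=1$ let $\zeta=z_1(\theta_1\theta_\star)/\sqrt2$, $\zeta_2=z_1(\theta_2\theta_\star)/\sqrt2$ and $\eta=pz_1(\theta_1\theta_2)$. We obtain the first line of Eq.~\eqref{hardlin} and
\[
\zeta'=\xi h\zeta+\zeta_2,\qquad \zeta_2'=\lambda\zeta-(\xi h+s/p)\zeta_2+(q_2Y+\xi q_1\eta)/(2p).
\]
For $\beta=4$ let $\zeta=-z_4(\theta_2\theta_\star)/(\sqrt2p)$, $\zeta_2=z_4(\theta_1\theta_\star)/(\sqrt2p)$ and $\eta=-z_4(\theta_1\theta_2)/p$. We obtain the first line with the stated replacements, and
\[
\zeta'=(\xi h+s/p)\zeta+\zeta_2,\qquad \zeta_2'=\lambda\zeta-\xi h\zeta_2-(q_1Y+\xi q_2\eta)/(2p).
\]
In both cases elimination of $\zeta_2$ gives the second line.
At finite $N$ the same computation applies. There $p$ has its value from Eq.~\eqref{L}, $W_0$ is replaced by $W_0-\omega^2s^2$, and each $q_i$ is replaced by the appropriate entry of $\pm\sqrt2R(s,\star)$.

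At finite $N$, $s^{-\nu-1/2}T\delta_s$ and $s^{-\nu-1/2}\varphi_n(s)$ are smooth functions of $s^2$. Hence, as $s\to0$, we have $Y\to1$ and $\eta=O(s^{2\nu+2})$, and $\tilde\zeta=s^{-\nu-1/2}\zeta$ tends to a limit $\zeta_0^{(N)}$ that is independent of $\xi$.

Put $\varpi=s^{2\nu+1}\e^{\pm s^2/2p}$, with the upper sign for $\beta=1$. The second-order equation expresses $(\varpi\tilde\zeta')'/\varpi$ as a linear combination of $\tilde\zeta,Y,\eta$ with bounded coefficients. Since $1/\varpi$ is not integrable at $0$, boundedness of $\tilde\zeta$ forces $\varpi\tilde\zeta'\to0$. Thus $(Y,\eta,\tilde\zeta)$ solves a Volterra system whose kernel is bounded and converges uniformly on bounded intervals. This proves uniqueness, and it proves convergence once we show that $\zeta_0^{(N)}\to\zeta_0$.

\emph{Step 3: the constant $\zeta_0$.}
Take $\xi=0$. By Eq.~\eqref{z}, $\zeta=\sum_nb_n\varphi_n$, where $n\ge N$ for $\beta=1$ and $n<N$ for $\beta=4$. The equation for $\zeta$ becomes $-L^{\mathsf T}\zeta=T^2\psi/\sqrt2$ and $L\zeta=T^{-2}\tilde\psi/\sqrt2$, respectively. Since
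\[
\cosh\tau\cdot L\varphi_n=\e^\tau d_{n+1}\varphi_{n+1}-\e^{-\tau}d_n\varphi_{n-1},
\]
every second coefficient vanishes. The others are given by
\[
\begin{array}{lll}
\beta=1:& b_{N+1}\sim-(2N)^{-1/2},& b_{n+1}=\e^{-2\tau}(d_n/d_{n+1})\,b_{n-1},\\[2pt]
\beta=4:& b_{N-2}\sim(2N)^{-1/2},& b_{n-1}=\e^{-2\tau}(d_{n+1}/d_n)\,b_{n+1}.
\end{array}
\]
Because $d_{n+1}/d_n=1+1/n+O(n^{-2})$, these satisfy $|b_n|\le C(n+1)^{-1/2}\e^{-\tau|n-N|}$, and $|b_n|\sim(2n)^{-1/2}\e^{-t|k^2-1|}$ when $n/N\to k^2>0$. The value of $s^{-\nu-1/2}\varphi_n$ at $0$ is asymptotic to $(2N)^{-1/2}j_0k^\nu$. The sum over every second $n$ becomes $\int Nk\,dk$, and we obtain $\zeta_0^{(N)}\to\zeta_0$.

\emph{Step 4: the nonlinear system.}
By continuity we may assume $\xi>0$. Let $H_0=-\partial^2+W_0$ and $\Lambda=x\partial+\frac12+p\sigma H_0$. Then $[H_0,K]=0$ and $[H_0,\Lambda]=2H_0$. An integration by parts in $k$ gives $[\Lambda,K]=\binom jj\otimes(j,\ j)$.

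We transport these relations with the Gelfand--Levitan operator
\[
(\mathcal U\phi)(s)=\bigl((1-\xi K\chi_{(0,s)})^{-1}\phi\bigr)(s),
\]
acting on functions of the form $x^{\nu+1/2}$ times a smooth function of $x^2$. No boundary terms arise at $0$ for such functions.
Put $\mathsf r=\xi R(s,s)$ and $\Phi=\mathcal U\phi=Q(s)$. By Eq.~\eqref{var},
\[
\Phi'=Q_x+\mathsf r\Phi,\qquad \Phi''=Q_{xx}+\xi R_x\Phi+(\mathsf r\Phi)',\qquad \mathsf r'=\xi(R_x+R_y)+\mathsf r^2,
\]
and the $s$-derivative of $\int_0^s(j,\ j)Q\,dx$ is $\tilde q\Phi$. The off-diagonal entries of $R_x-R_y$ vanish at $(s,s)$ by symmetry. Substituting these facts into Eqs.~\eqref{comm} and \eqref{second}, we find
\[
\mathcal UH_0=\tilde H\mathcal U,\qquad \mathcal U\Lambda=(\tilde\Lambda-\xi q\,\partial^{-1}\tilde q)\,\mathcal U,\qquad
\tilde H=-\partial^2+\mathsf V,\qquad \tilde\Lambda=-p\sigma\partial^2+\mathsf B\partial+\mathsf C .
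\]
Here $\partial^{-1}=\int_0^s$ and, with $\mathsf o$ the off-diagonal part of $\mathsf r$,
\[
\mathsf V=w+2\mathsf o',\qquad \mathsf B=s+2p\sigma\mathsf o,\qquad \mathsf C=\tfrac12+p\sigma(w+\mathsf o'-2\xi^2UV).
\]
Since $H_0j=j$, we get $\tilde Hq=q$. This is the first line of Eq.~\eqref{hardODE}. It implies $[\tilde H,q\,\partial^{-1}\tilde q]=-2(q\tilde q)'$ on functions that vanish near $0$.

The Volterra operator $\mathcal U$ is invertible on smooth functions that vanish near $0$. Therefore $[H_0,\Lambda]=2H_0$ becomes $[\tilde H,\tilde\Lambda]+2\xi(q\tilde q)'=2\tilde H$. The part of order zero in $\partial$ is
\[
-\mathsf C''+p\sigma\mathsf V''-\mathsf B\mathsf V'+[\mathsf V,\mathsf C]+2\xi(q\tilde q)'=2\mathsf V .
\]
Its off-diagonal entries are the last two lines of Eq.~\eqref{hardODE}. Its diagonal entries give the derivative of the second line, and both sides of that line vanish at $s=0$.

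The Neumann series gives the analyticity at $s=0$ and the leading coefficients. Now insert power series into Eq.~\eqref{hardODE}. For $k\ge1$, the $k$th coefficient of $q_i$ appears with the factor $k(k+2\nu)$, and those of $U$ and $V$ with the factor $k(k+2\nu)(k+4\nu)$. All other terms in these equations involve lower coefficients only. The $k$th coefficient of $h$ then appears in the second line with the factor $k+2\nu+2$. So the series is unique. For $s>0$ the system can be solved for $q_i''$, $h'$, $U'''$, $V'''$, so the continuation is unique as well.
\end{proof}

The $k$th smallest singular value exceeds $s$ with limiting probability $\sum_{l<k}(-\partial_\xi)^lE_\beta^{\rm hard}/l!$, evaluated at $\xi=1$.
As a check, the term of first order in $\xi$ gives the level density $K_{11}(s,s)-j\zeta$, where
\[
\zeta=-\frac{\sqrt s}2\int_1^\infty\e^{-t(k^2-1)}J_\nu(ks)\,dk\quad(\beta=1),\qquad
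\zeta=\frac{\sqrt s}2\int_0^1\e^{t(k^2-1)}J_\nu(ks)\,dk\quad(\beta=4).
\]
For $\nu=0$, $s=\pi x$ and $t=\pi^2\rho^2$, this agrees with Eqs.~(6) and (7) of Ref.~\cite{N12}.

\subsection{Level spacings in the bulk}

For the bulk we use the family (C), which has unit density. Its limiting correlation functions are those of the Pandey--Mehta bulk ensembles \cite{PS}, with $t=\rho^2$ in the notation of Ref.~\cite{N12}.

\begin{theorem}\label{bulk}
Let $I$ be an interval of length $s$, and let $0\le\xi\le1$. As $N\to\infty$,
\[
E_\beta[1-\xi\chi_I]\to E^{\rm bulk}_\beta(s;\xi)=\exp\Bigl(-\xi s-\xi^2\int_0^s(s-x)(w^2+uv)\,dx\Bigr)\times
\begin{cases}\mathsf Y_{11}(s)&(\beta=1),\\ \mathsf Y_{22}(s)&(\beta=4),\end{cases}
\]
where $\mathsf Y'=\xi\bigl(\begin{smallmatrix}0&u\\v&0\end{smallmatrix}\bigr)\mathsf Y$ and $\mathsf Y(0)=1$. The complex functions $q_1,q_2$ and the real functions $u,v,w,U,V$ form the unique solution, continuous at $s=0$, of
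\begin{equation}\label{bulkODE}
\begin{gathered}
q_1'=\tfrac{i\pi}2q_1+\xi(w\bar q_1+u\bar q_2),\qquad q_2'=\tfrac{i\pi}2q_2+\xi(v\bar q_1+w\bar q_2),\\
4tu'=su+8t\xi wU-\pi^{-1}\im q_1^2,\qquad 4tv'=-sv+8t\xi wV+\pi^{-1}\im q_2^2,\\
U'=2\xi wu,\qquad V'=2\xi wv,\qquad sw=\pi^{-1}\im(q_1q_2)+4t\xi(uV-Uv),
\end{gathered}
\end{equation}
with the initial values
\[
q_1=q_2=w=1,\qquad u=U=\int_0^1\e^{2\pi^2t(k^2-1)}dk,\qquad v=V=-\int_1^\infty\e^{-2\pi^2t(k^2-1)}dk .
\]
\end{theorem}

\begin{proof}
The entries of $K$ are Riemann sums. They converge locally uniformly to the extended sine kernel, which is the convolution with symbol
\[
\begin{pmatrix}\chi_{|k|<\pi}&\e^{2t(k^2-\pi^2)}\chi_{|k|<\pi}\\-\e^{-2t(k^2-\pi^2)}\chi_{|k|>\pi}&\chi_{|k|<\pi}\end{pmatrix}.
\]
Hence $E_2$ and $R$ converge. Let $I=(a_1,a_2)$, so that $\gamma_1=-\xi$ and $\gamma_2=\xi$. By reflection symmetry and Lemma~\ref{gram} we may write
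\[
\mathsf r_0=R(a_1,a_1)=R(a_2,a_2)=\begin{pmatrix}h&U\\V&h\end{pmatrix},\qquad
\mathsf r_1=R(a_2,a_1)=R(a_1,a_2)=\begin{pmatrix}w&u\\v&w\end{pmatrix}.
\]
On the span of $1$ and $\theta_2\theta_1$, the operator $M_2$ acts as $uc_2c_1+v\bar c_2\bar c_1$. At $s=0$ we have $z_\beta(1)=1$ and $z_\beta(\theta_2\theta_1)=0$. Therefore $\bigl(z_1(1),-\xi z_1(\theta_2\theta_1)\bigr)$ and $\bigl(-\xi z_4(\theta_2\theta_1),z_4(1)\bigr)$ are the two columns of $\mathsf Y$. This holds at finite $N$, and hence in the limit.

For the nonlinear system take $I=(-s/2,s/2)$. Let $Q=(1-Kf)^{-1}\binom11\e^{i\pi x}$ and $q=Q(s/2)$, so that $Q(-s/2)=\bar q$. From the symbol one reads off
\[
[\partial,K]=0,\qquad [x-2t\sigma\partial,K]=\frac{\sin\pi(x-y)}\pi\begin{pmatrix}1&1\\1&1\end{pmatrix}.
\]
The first relation and Eqs.~\eqref{var}, \eqref{comm} give $q'=\frac{i\pi}2q+\xi\mathsf r_1\bar q$ and $\mathsf r_0'=\xi\mathsf r_1^2$. These are the equations for $q,U,V$. They also give $h'=\xi(w^2+uv)$. Together with $(\log\sqrt{E_2})'=-\xi h$ and $h(0)=1$, this yields the exponential factor.

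At $(x,y)=(s/2,-s/2)$ the same identities give
\begin{gather*}
R_x+R_y=\xi[\mathsf r_1,\mathsf r_0],\qquad R_x-R_y=2\mathsf r_1'-\xi(\mathsf r_0\mathsf r_1+\mathsf r_1\mathsf r_0),\\
s\,\mathsf r_1-2t(\sigma R_x+R_y\sigma)=\pi^{-1}\im(q\tilde q)-2t\xi(\mathsf r_1\sigma\mathsf r_0-\mathsf r_0\sigma\mathsf r_1).
\end{gather*}
The entries $11$, $12$, $21$ of the last identity are the equations for $w$, $u$, $v$.

Finally, Eq.~\eqref{bulkODE} implies
\[
(sw)'=\re(q_1q_2)+\xi s(uV+Uv)-\xi\pi^{-1}\bigl(V\im q_1^2+U\im q_2^2\bigr).
\]
Thus $w(s)$ is the average over $(0,s)$ of a polynomial in the other unknowns and the variable of integration. Gronwall's inequality now gives uniqueness.
\end{proof}

The level spacing density is $\partial_s^2E^{\rm bulk}_\beta(s;1)$.
As a check, expansion to second order in $\xi$ gives the two-level function $1-K_{11}^2+K_{12}'\int_0^sK_{21}$ for $\beta=1$. For $\beta=4$ it gives the same expression with $K_{12}$ and $K_{21}$ exchanged. These are the results of Ref.~\cite{PM}.

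\section{Conclusion and perspectives}

We have reduced the transitive ensembles at time $t$ to the unitary Dyson process at two times $2t$ apart. The reduction works because the heat operator $T$ turns the skew operator $D$ into a differential operator $L$. As a result, $D$ preserves the space $TgF$ up to finitely many directions, and Eq.~\eqref{reflect} closes the equations. In the three scaling limits, the Fredholm Pfaffians are thereby replaced by ODEs with explicit boundary data.

The results have some limitations. The size $N$ is even. Theorem~\ref{main} covers all step functions, and hence all J\'anossy densities, but we have closed the nonlinear system for several intervals only at the soft edge. The boundary data are singular as $t\to0$, so the ODEs are not adapted to that limit. No numerical integration is reported here.

We end with three questions.
\begin{itemize}
\item For one jump, Eq.~\eqref{softODE} has order six and a scaling symmetry. We expect it to reduce to a fourth-order isomonodromic equation in the two times $s$ and $t$, but we have not identified that equation.
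\item The half-space law of Ref.~\cite{BBCS} has a boundary parameter, and we have treated its values $0$ and $\infty$. By analogy with Ref.~\cite{BR}, the other values should enter Eq.~\eqref{softlin} as a spectral parameter.
\item Theorems~\ref{soft}--\ref{bulk} turn the large-gap asymptotics at fixed $t$ into connection problems for explicit ODEs. These remain to be solved.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{JMMS} M.~Jimbo, T.~Miwa, Y.~M\^ori, and M.~Sato, Physica D \textbf{1}, 80 (1980).
\bibitem{TW94} C.~A. Tracy and H.~Widom, Commun. Math. Phys. \textbf{159}, 151 (1994); \textbf{161}, 289 (1994); \textbf{163}, 33 (1994).
\bibitem{TW96} C.~A. Tracy and H.~Widom, Commun. Math. Phys. \textbf{177}, 727 (1996).
\bibitem{Widom} H.~Widom, J. Stat. Phys. \textbf{94}, 347 (1999).
\bibitem{PM} A.~Pandey and M.~L. Mehta, Commun. Math. Phys. \textbf{87}, 449 (1983); M.~L. Mehta and A.~Pandey, J. Phys. A \textbf{16}, 2655 (1983).
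\bibitem{N12} S.~M. Nishigaki, Phys. Rev. D \textbf{86}, 114505 (2012) [arXiv:1208.3452].
\bibitem{YN} T.~Yamamoto and S.~M. Nishigaki, Prog. Theor. Exp. Phys. \textbf{2018}, 023B01 (2018).
\bibitem{EZ} B.~Eisley and A.~Zhang, \emph{Universality of the Mehta-Pandey ensembles}, arXiv:2612.06497.
\bibitem{SI} T.~Sasamoto and T.~Imamura, J. Stat. Phys. \textbf{115}, 749 (2004).
\bibitem{BBCS} J.~Baik, G.~Barraquand, I.~Corwin, and T.~Suidan, Ann. Probab. \textbf{46}, 3015 (2018) [arXiv:1606.00525].
\bibitem{PS} A.~Pandey and P.~Shukla, J. Phys. A \textbf{24}, 3907 (1991).
\bibitem{FNH} P.~J. Forrester, T.~Nagao, and G.~Honner, Nucl. Phys. B \textbf{553}, 601 (1999).
\bibitem{KT} M.~Katori and H.~Tanemura, Probab. Theory Relat. Fields \textbf{138}, 113 (2007).
\bibitem{MP} M.~L. Mehta and A.~Pandey, J. Phys. A \textbf{16}, L601 (1983).
\bibitem{BR} J.~Baik and E.~M. Rains, Duke Math. J. \textbf{109}, 205 (2001).
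\bibitem{N21} S.~M. Nishigaki, Prog. Theor. Exp. Phys. \textbf{2021}, 113A01 (2021) [arXiv:2109.00790].
\bibitem{TW04} C.~A. Tracy and H.~Widom, Commun. Math. Phys. \textbf{252}, 7 (2004) [arXiv:math/0309082].
\bibitem{dB} N.~G. de Bruijn, J. Indian Math. Soc. \textbf{19}, 133 (1955).
\bibitem{EM} B.~Eynard and M.~L. Mehta, J. Phys. A \textbf{31}, 4449 (1998).
\bibitem{Szego} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed. (American Mathematical Society, Providence, 1975).
\end{thebibliography}

\end{document}
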